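# Safety Filters With Unequal Barrier Rates: Circuits, Cross-Ratios, and Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter with several control barrier functions (CBFs) may give each barrier its own retention factor. Liu et al. bound the regret of two observer-based filters when an oracle filter is contractive, and their contraction tests deteriorate as these factors move apart. This paper determines when that restriction can be removed. We consider affine barriers, constant invertible actuation, inactive input limits, and a proportional tracking controller. For given barrier directions, some weighting of the filter objective yields the regret bound for all offsets, factors, and references if and only if the minimal linear dependencies among the directions are pairwise disjoint. Otherwise, every weighting admits an instance in which one arbitrarily small disturbance step gives both filters linear regret. For simplices we identify all successful weightings, and the Euclidean one fails on every obtuse triangle. We also bound the admissible spread of the factors from both sides using a cross-ratio, and find it exactly for four directions in the plane. On the regular octagon, the sharp worst-case limit on the ratio of the rates $(1-\alpha)/(1+\alpha)$ is $3+2\sqrt2$.

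## I. Introduction

A CBF safety filter replaces a nominal command by the nearest command that limits the decay of each barrier [2]. In discrete time, barrier $i$ must retain a fraction $\alpha_i$ of its value over one step [3]. Safety holds for all factors in $(0,1)$, so it is natural to tune them separately.

The effect of this tuning on performance is less clear. Liu, Wu, Alan, Shi, and De Schutter [1] compare two observer-based filters with an oracle that knows the current disturbance. If the oracle is contractive, their regret bound is proportional to the initial estimation error plus the certified disturbance variation. They observe that unequal factors can make the normal block of the oracle Jacobian larger in norm than every factor, in which case their sufficient tests may be inconclusive. This leaves open whether unequal factors can actually destroy the regret guarantee.

Other mechanisms of instability are better understood. CBF programs can create undesired equilibria [4], and detailed stability results exist for linear plants with one affine constraint [5], [6]. For one high-order constraint, switching between stable nominal and filtered modes can be unstable, and [7] characterizes common quadratic certificates. Sufficient matrix inequalities are available for several constraints with a common gain [8] and for optimization-based controllers in Lur'e form [9]. We know of no earlier result that characterizes the constraint geometries on which the barriers can be tuned independently.

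We ask which geometries have this property, and how much disagreement the others tolerate. To isolate the effect, we take constant invertible actuation, inactive input limits, and a nominal closed loop that contracts in every norm. There are three contributions.

1. We prove that arbitrary tuning is possible, for a suitable weight and all offsets, exactly when the circuits of the barrier directions are disjoint. The contraction factor is then the largest of the nominal and barrier factors. Every other configuration admits linear regret under every weight.
2. For simplices, we characterize the weights that permit arbitrary tuning. The counterexamples satisfy all standing assumptions of [1].
3. We bound the admissible spread of the factors above and below in every dimension. We obtain the exact threshold for planar configurations invariant under a quarter turn, which include any four directions after a change of coordinates.

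Several tools are borrowed. The branch formulas and segment argument follow [1]. Our $\ell_1$ estimate is Dobrushin's argument for stochastic matrices [11], and instability under switching among stable matrices is classical [12]. Circuit ratios and their use for rescaling come from Dadush et al. [10]. The reduction to two small configurations is a matroid minor argument [15].

Sections II and III give the model and the problem. Section IV states the main results, Section V develops the tools, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\mathbf e_i$ for a coordinate vector. The matrix $H\in\mathbb R^{N\times n}$ has rank $n$ and nonzero, pairwise nonparallel rows $b_i^\top$. The rows indexed by $B\subseteq[N]$ form $H_B$. The set $B$ is *independent* if these rows are, and a *basis* if also $|B|=n$. A *circuit* is a minimal dependent set.

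### B. System Settings & Nominal Controller

The plant is $x_{t+1}=f_{\rm d}(x_t)+gu_t+d_t$, where $f_{\rm d}$ is $C^1$ and $g$ is constant and invertible. The compact disturbance set contains a neighborhood of zero. The input polytope is large enough that its limits are never active. The nominal controller $\pi_t$ satisfies
$$f_{\rm d}(x)+g\pi_t(x)=ax+z_t,\qquad 0\le a<1,$$
for a bounded *reference* $z_t$. The safe set
$$\mathcal C=\{x:\ s_i^-\le b_i^\top x\le s_i^+,\ i\in[N]\}$$
has nonempty interior. Unneeded bounds can be placed so far away that they are never active, so this covers all full-dimensional polytopes. The two barriers of row $i$ have retention factors $\alpha_i^\pm\in(0,1)$.

In terms of the predicted successor $y$, the quadratic program (QP) of [1] with margins $r_i^\pm\ge0$ is
$$
\begin{aligned}
\Psi(x,z,r)=\arg\min_y\ &\tfrac12\|y-ax-z\|_M^2\\
\text{s.t. }\ &b_i^\top y\ge\alpha_i^-b_i^\top x+(1-\alpha_i^-)s_i^-+r_i^-,\\
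&b_i^\top y\le\alpha_i^+b_i^\top x+(1-\alpha_i^+)s_i^+-r_i^+ .
\end{aligned}\tag{1}
$$
In [1] the *weight* is $M=(gg^\top)^{-1}$. Any other $M\succ0$ is obtained by weighting the input deviation. The oracle closed loop is $F_t(x)=\Psi(x,z_t,0)$.

Let $x_c$ be an interior point of $\mathcal C$. The point $\alpha_{\max}x+(1-\alpha_{\max})x_c$ has uniformly positive slack for $x\in\mathcal C$ and $r=0$. Thus (1) is feasible throughout $\mathcal C$ for all sufficiently small margins.

### C. Disturbance Observer and Robust Filters

The observer of [1] has a symmetric gain $0\prec\Lambda\prec I$. With $\theta=\|I-\Lambda\|$, its error and envelope satisfy
$$e_{t+1}=(I-\Lambda)e_t+\Delta_t,\qquad E_{t+1}=\theta E_t+\omega_t,\qquad \|e_t\|\le E_t .$$
Here $\omega_t\ge\|\Delta_t\|$ is a known bound, and $\Delta_t=d_{t+1}-d_t$ when the observer computation is exact. Both robust filters give
$$x_{t+1}=\Psi(x_t,z_t,r_t)+e_t .\tag{2}$$

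The baseline filter uses $r_{i,t}^\pm=\|b_i\|E_t$. The robustified filter uses $r_{i,t}^\pm=\|b_i\|\omega_t/(\alpha_i^\pm-\theta)$. It requires $\theta<\alpha_{\min}$ and an initialization condition that holds whenever $e_0=0$. Under these conditions, both filters keep the state in $\mathcal C$ while their QPs are feasible [1, Props. 1 and 2]. As in [1], our upper bounds concern feasible runs. Rescaling a row together with its bounds changes none of the filters.

## III. Problem Formulation

Let $(x_t^{\rm o},u_t^{\rm o})$ be the oracle trajectory with the same initial state and disturbances as (2). For uniformly Lipschitz stage costs, set
$$\operatorname{Reg}(T)=\sum_{t<T}\big[\ell_t(x_t,u_t)-\ell_t(x_t^{\rm o},u_t^{\rm o})\big],\qquad \Omega_T=\sum_{t<T}\omega_t .$$
The guarantee of [1] has the form
$$|\operatorname{Reg}(T)|\le C_0(E_0+\Omega_T),\tag{3}$$
with $C_0$ independent of the horizon and the disturbances. Every test in [1, Thm. 1] that allows active barriers requires
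$$d_*=\max_B\big\|(H_BH_B^\top)^{-1/2}\operatorname{diag}(\alpha_i)_{i\in B}\,(H_BH_B^\top)^{1/2}\big\|<1,$$
where the maximum covers the possible active sets.

An *instance* for $(H,M,a)$ is a choice of offsets, retention factors, and reference. It is *contracting* if some norm $|\cdot|$ and some $q<1$ satisfy $|F_t(x)-F_t(x')|\le q|x-x'|$ on $\mathcal C$ for all $t$. Contracting instances satisfy (3) by Proposition 1 below. Our lower bounds use the following notion.

**Definition 1.** An instance has *linear regret* if the following holds for some $x_0\in\mathcal C$ and the cost $\ell_t(x,u)=\|x-x_t^{\rm o}\|$. For either filter and every admissible observer gain, there is $c_0>0$ such that, for all small $\varepsilon>0$, some disturbance with a single jump of size $\varepsilon$ gives
$$\liminf_{T\to\infty}\operatorname{Reg}(T)/T\ge c_0\varepsilon .$$
Here the observer computation is exact, $E_0=0$, and $\omega_t=\|d_{t+1}-d_t\|$.

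In this situation $E_0+\Omega_T\le\varepsilon$, so (3) would give bounded regret.

## IV. Admissible Barrier Tunings

Fix any $a\in[0,1)$.

### A. Arbitrary Retention Factors

Call $M\succ0$ *separable* if $M=\sum_i m_ib_ib_i^\top$ with all $m_i\ge0$. The weight $H^\top H$ is an example.

**Theorem 1 (Classification).**

1. Suppose the circuits are pairwise disjoint, and scale the rows so that each circuit sums to zero. If $M$ is separable, every instance is contracting in the norm $\|Hx\|_1$ with factor $q=\max\{a,\alpha_{\max}\}$.
2. Suppose two distinct circuits intersect. For every $M\succ0$, some instance with a reference of period two or three has linear regret.
3. Suppose $N=n+1\ge3$, the rows form one circuit, and $M$ is not separable. On every simplex with these facet directions, some instance with a periodic reference has linear regret. The active rows of its oracle QP are independent for every $x\in\mathcal C$ and every reference.

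Part 1 covers boxes, simplices, a box with one additional bounded sum, and products of these sets. Bounding $x_1,x_2,x_3$ and the two sums $x_1+x_2$ and $x_1+x_2+x_3$ already falls under part 2.

For the baseline filter, part 1 and Proposition 1 give the explicit estimate
$$\sum_{t\le T}\|H(x_t-x_t^{\rm o})\|_1\le\frac{3\sum_i\|b_i\|}{(1-q)(1-\theta)}\,(E_0+\Omega_T).\tag{4}$$
The improvement over $d_*$ can be arbitrarily large. Take $M=I$ and a regular simplex with an even number $N$ of facets, half with factor $0.9$ and half with factor $0.5$. Then $d_*\ge0.2\sqrt N-0.5$, whereas $q=\max\{a,0.9\}$. Appendix B verifies both statements.

For a simplex, $M=I$ is separable exactly when disjoint edges are perpendicular and no triangular face is obtuse (Appendix C). These are the nonobtuse orthocentric simplices [13]. In particular, the Euclidean filter admits linear regret on every obtuse triangle, even with a deadbeat nominal controller. Nonobtuseness also governs a different property of repeated projections, the directional differentiability of sweeping processes [14].

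### B. Retention Factors in an Interval

Associate with a factor $\alpha$ the rate $\gamma(\alpha)=(1-\alpha)/(1+\alpha)$, and put
$$\varrho(\mu,\alpha)=\frac{\alpha-\mu}{1-\mu\alpha}=\frac{\gamma(\mu)-\gamma(\alpha)}{\gamma(\mu)+\gamma(\alpha)} .$$
The *spread* of an interval $[\underline\alpha,\bar\alpha]\subset(0,1)$ is $\varrho=\varrho(\underline\alpha,\bar\alpha)$.

For a basis $B$, let $k_{B,i}$ be the column of $H_B^{-1}$ indexed by $i\in B$. Two bases $B\ni i$ and $B'\ni j$ define the *cross-ratio*
$$\lambda=(b_j^\top k_{B,i})(b_i^\top k_{B',j}).\tag{5}$$
Let $\lambda_*\ge1$ be the largest value of $|\lambda|$. It is invariant under changes of coordinates and row scalings. In the plane, with $B=\{i,l\}$, $B'=\{j,m\}$, and $[ij]=\det(b_i,b_j)$, formula (5) is the classical cross-ratio
$$\lambda=\frac{[jl]\,[im]}{[il]\,[jm]}.\tag{6}$$

**Theorem 2 (Admissible spread).** Consider instances whose factors lie in a given interval of spread $\varrho$.

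1. There is a separable $M$, depending only on $H$, for which all these instances are contracting whenever $\varrho<1/(N\lambda_*)$.
2. If $\varrho\ge2/\sqrt{\lambda_*}$, then for every $M\succ0$ one of them has linear regret.
3. Let $n=2$ and $N\ge4$. Suppose that, in some linear coordinates, the set of lines $\mathbb Rb_i$ is invariant under a quarter turn. Let $\varphi$ be the smallest angle between two lines. If $\varrho<\sin\varphi$, all these instances are contracting for $M=I$ in those coordinates. If $\varrho\ge\sin\varphi$, then for every $M\succ0$ one of them has linear regret.

Part 3 applies to any four directions in the plane, and its threshold equals $\lambda_*^{-1/2}$. In the symmetric coordinates, $\varrho<\sin\varphi$ holds exactly when $d_*<1$ for all assignments of factors in the interval. For these configurations, that requirement of [1] therefore cannot be relaxed. Letting $\varphi\to0$ shows that no positive spread works for all polygons.

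The threshold can also be attained with prescribed offsets.

**Corollary 1 (Regular octagon).** Let $\mathcal C$ be a regular octagon and $M=I$. Every instance on $\mathcal C$ with factors in $[\underline\alpha,\bar\alpha]$ is contracting if
$$\gamma(\underline\alpha)/\gamma(\bar\alpha)<3+2\sqrt2 .$$
Otherwise, one such instance has linear regret.

## V. Theoretical Analysis

### A. Perturbation and Contraction Analysis

For an independent set $B$, let $K_B=M^{-1}H_B^\top(H_BM^{-1}H_B^\top)^{-1}$, with columns $k_{B,i}$. This agrees with the earlier notation for bases. The vector $K_Bw$ has least $M$-norm among the solutions of $H_Bv=w$, and $\Pi_B=K_BH_B$ is an $M$-orthogonal projector.

Impose one side of each row in $B$ as an equality in (1), and call its factor $\alpha_i$. The resulting branch is affine. Its derivative in the corresponding margin is $\pm k_{B,i}$, and its state Jacobian is
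$$J_B=a(I-\Pi_B)+\sum_{i\in B}\alpha_ik_{B,i}b_i^\top .\tag{7}$$
The eigenvalues of $J_B$ are among $a$ and the $\alpha_i$, so each branch is stable on its own.

**Proposition 1 (From branches to regret).** If $|J_B|\le q$ for all branches, then every $F_t$ is $q$-Lipschitz on $\mathcal C$ in the same norm. Every contracting instance satisfies (3) and
$$\sum_{t\le T}|x_t-x_t^{\rm o}|\le\frac1{1-q}\sum_{t<T}\Big(|e_t|+\bar k\sum_i\max\{r_{i,t}^-,r_{i,t}^+\}\Big),\tag{8}$$
where $\bar k=\max_{B,i}|k_{B,i}|$.

No constraint qualification is needed here, because the constraint matrix is constant.

### B. Periodic Orbits With Prescribed Active Sets

Our examples use one factor $\alpha_i$ for both sides of row $i$. The next result shows when the filter actually executes a given sequence of branches.

**Proposition 2 (Realization).** Let the points $x_t^{\rm o}$ and independent sets $B_t$ be $L$-periodic, and put $w_{i,t}=b_i^\top(x_{t+1}^{\rm o}-\alpha_ix_t^{\rm o})$. Suppose there are compact intervals $I_i$ of positive length such that $w_{i,t}$ is an endpoint of $I_i$ when $i\in B_t$ and an interior point otherwise. Choose $[s_i^-,s_i^+]=I_i/(1-\alpha_i)$.

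Then $\mathcal C$ has nonempty interior, and some $L$-periodic reference makes $x_t^{\rm o}$ an oracle trajectory in $\mathcal C$. There are $\delta_*>0$ and periodic matrices $G_t$ such that $\delta_t=x_t-x_t^{\rm o}$ obeys
$$\delta_{t+1}=J_{B_t}\delta_t+G_tr_t+e_t\qquad\text{whenever }\|\delta_t\|,\|r_t\|\le\delta_* .\tag{9}$$

Let $\Phi=J_{B_{L-1}}\cdots J_{B_0}$. Call the orbit *critical* if $1$ is a simple eigenvalue of $\Phi$ and all others lie in the open unit disc. Call it *unstable* if $\Phi$ has a real eigenvalue above $1$.

**Proposition 3 (Two alternating bases).** Suppose $|\lambda|>1$ in (5), and give every row other than $i,j$ the factor $\mu$. Then Proposition 2 applies to some orbit of period two with active sets $B,B'$. Any such orbit is critical if
$$\lambda\,\varrho(\mu,\alpha_i)\,\varrho(\mu,\alpha_j)=1,$$
and unstable if the left side exceeds $1$.

### C. Regret Analysis

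**Proposition 4 (Lower bounds).** In the setting of Proposition 2, take $x_0=x_0^{\rm o}$ and $\ell_t(x,u)=\|x-x_t^{\rm o}\|$.

1. If the orbit is critical, the instance has linear regret.
2. If the orbit is unstable, then for either filter and every admissible gain there is $c_1>0$ with the following property. For every small $\varepsilon>0$, some disturbance and envelope with $E_0=0$ and $\sum_t\omega_t\le\varepsilon$ give
$$\liminf_{T\to\infty}\operatorname{Reg}(T)\log T/T\ge c_1 .$$

Our linear-regret instances are tuned exactly to criticality. Moving the tuning past that value gives an unstable orbit, to which part 2 applies with a constant independent of $\varepsilon$. The factors $0.5$ and $0.9$ already produce such an orbit on the regular octagon.

The examples for Theorem 1(3) satisfy the linear independence assumption of [1] everywhere. The other examples satisfy it near the orbit, where the linear-regret trajectories remain, but may violate it elsewhere.

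## VI. Conclusions and Future Work

In the fully actuated setting considered here, independent barrier tuning preserves the regret bound of [1] for a suitable weight and all offsets exactly when the circuits are disjoint. For other configurations, no choice of weight or sharper analysis removes the need to restrict the factors.

The general bounds in Theorem 2 differ by a factor of order $N$ and a square, and closing this gap remains open. We have characterized all successful weights only for a single circuit. Our lower bounds concern the two filters of [1] and make no claim about other causal controllers.

## Appendix A. Perturbation, Realization, and Regret

**Proof of Proposition 1.** Join two feasible data points $(x,r)$ by a segment, on which (1) stays feasible. At each point, Carathéodory's theorem gives Karush–Kuhn–Tucker (KKT) multipliers supported on independent rows. Each branch satisfies the KKT conditions on a closed subinterval, and finitely many branches cover the segment. Adding the increments over these subintervals proves the Lipschitz claim and
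$$|\Psi(x,z,r)-\Psi(x,z,0)|\le\bar k\sum_i\max\{r_i^-,r_i^+\}.$$
By (2), $|\delta_{t+1}|$ is at most $q|\delta_t|$ plus the summand on the right of (8). Summing from $\delta_0=0$ gives (8).

Next,
$$u_t-u_t^{\rm o}=g^{-1}\big(\delta_{t+1}-f_{\rm d}(x_t)+f_{\rm d}(x_t^{\rm o})\big),$$
so $|\operatorname{Reg}(T)|$ is at most a constant times the left side of (8). Finally, $\sum_{t<T}E_t\le(E_0+\Omega_T)/(1-\theta)$, and the margins are fixed multiples of $E_t$ or $\omega_t$. This proves (3). ∎

**Proof of Proposition 2.** Periodicity gives $b_i^\top x_t^{\rm o}=\sum_{k\ge0}\alpha_i^kw_{i,t-1-k}$, so $x_t^{\rm o}\in\mathcal C$. If $b_i^\top x_0^{\rm o}$ equals a bound, then every $w_{i,t}$ is the corresponding endpoint, and hence $i\in B_0$. These rows are independent, so a small displacement of $x_0^{\rm o}$ enters the interior of $\mathcal C$.

Set
$$z_t=x_{t+1}^{\rm o}-ax_t^{\rm o}+M^{-1}\sum_{i\in B_t}\pm b_i,$$
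with the plus sign for upper endpoints. Then $x_{t+1}^{\rm o}$ satisfies the KKT conditions with multiplier $1$ on each active constraint, and all other constraints are slack. The same branch therefore solves (1) for nearby data, which gives (9). ∎

**Proof of Proposition 3.** Take $x_t^{\rm o}=(-1)^tx_0$ with $b_l^\top x_0\ne0$ for all $l$. Then $w_{l,0}\neq w_{l,1}$, so a suitable interval $I_l$ exists for any activity pattern of row $l$.

Since $|\lambda|>1$, we have $j\notin B$ and $i\notin B'$, and the vectors $k_{B,i},k_{B',j}$ are independent. Otherwise $\lambda$ would be $0$ or $1$. By (7),
$$J_B=\mu I+(\alpha_i-\mu)k_{B,i}b_i^\top,\qquad J_{B'}=\mu I+(\alpha_j-\mu)k_{B',j}b_j^\top .$$
Both matrices preserve the plane spanned by these two vectors, and $\Phi=\mu^2I$ on the quotient. On the plane,
$$\det\Phi=\mu^2\alpha_i\alpha_j\in(0,1),\qquad \operatorname{tr}\Phi=\mu(\alpha_i+\alpha_j)+\lambda(\alpha_i-\mu)(\alpha_j-\mu).$$
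The characteristic polynomial on the plane, evaluated at $1$, is therefore
$$(1-\mu\alpha_i)(1-\mu\alpha_j)\big[1-\lambda\varrho(\mu,\alpha_i)\varrho(\mu,\alpha_j)\big].$$
If this vanishes, the two roots are $1$ and $\mu^2\alpha_i\alpha_j$. If it is negative, a real root exceeds $1$. ∎

**Proof of Proposition 4.** In both parts $d_0=0$, $E_0=0$, and the observer computation is exact. All margins are $O(\varepsilon)$. For small $\varepsilon$ they are below $\delta_*$, and (1) is feasible on $\mathcal C$. The margins depend on the envelope but not on the realized increments.

Let $\nu\ge1$ be the relevant eigenvalue and $\psi_0$ a left eigenvector of $\Phi$ for it. Define nonzero vectors $\psi_t$ by $\psi_t^\top=\psi_{t+1}^\top J_{B_t}$ and $\psi_{t+L}=\psi_t/\nu$. While (9) holds,
$$\psi_{t+1}^\top\delta_{t+1}=\psi_t^\top\delta_t+\psi_{t+1}^\top(G_tr_t+e_t).\tag{10}$$
An increment $\Delta_s$ contributes a total of $v_s^\top\Delta_s$ to this recursion, where
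$$v_s=\sum_{k\ge0}(I-\Lambda)^k\psi_{s+2+k}.$$
Since $v_0=\psi_2+(I-\Lambda)v_1$, there is $s_0\in\{0,1\}$ with $v_{s_0}\ne0$.

*Part 1.* Use the single increment $\Delta_{s_0}=\pm\varepsilon v_{s_0}/\|v_{s_0}\|$. The powers of $\Phi$ are bounded and $\sum_t(\|r_t\|+\|e_t\|)=O(\varepsilon)$. By induction, $\|\delta_t\|=O(\varepsilon)$ and (9) holds for all $t$.

By (10), $\psi_t^\top\delta_t$ converges to a margin contribution, common to both signs, plus $\pm\varepsilon\|v_{s_0}\|$. For one sign, the limit has magnitude at least $\varepsilon\|v_{s_0}\|$. Since $\psi_t$ is periodic and $\operatorname{Reg}(T)=\sum_{t<T}\|\delta_t\|$, the claim follows.

*Part 2.* Take $\omega_t=\varepsilon/(t+2)^2$. Suppose the increments have been fixed before a time $s\equiv s_0\pmod L$. Compare two continuations: one has no further increment, and the other has only $\Delta_s=\omega_sv_s/\|v_s\|$.

Suppose both trajectories stay within $\delta_*$ of the orbit on $[s,s+m]$, where $m$ is a multiple of $L$. By (10), their difference $\zeta$ satisfies
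$$|\psi_{s+m}^\top\zeta_{s+m}|\ge\omega_s\|v_s\|/2$$
once $m$ exceeds a constant independent of $s$. Both $v_s$ and $\psi_s$ scale by $1/\nu$ per period. Hence $\|\zeta_{s+m}\|\ge c\,\nu^{m/L}\omega_s$, with $c>0$ independent of $s$ and $\varepsilon$.

This exceeds $2\delta_*$ for some $m=O(\log((s+2)/\varepsilon))$, a contradiction. One continuation therefore incurs cost at least $\delta_*$ in that window. Keep it and repeat from time $s+m+L$. For large $T$, at least a constant times $T/\log(T/\varepsilon)$ disjoint windows end before $T$. ∎

## Appendix B. Disjoint and Intersecting Circuits

**Proof of Theorem 1(1).** Work in the coordinates $y=Hx$. Circuits generate all dependencies, so the range of $H$ consists of the vectors that sum to zero on each circuit. The squared $M$-norm is $\sum_i m_iy_i^2$.

Fix an independent set $B$ and $i\in B$. If $i$ lies in no circuit, then $k_{B,i}=\mathbf e_i$. If $i$ lies in the circuit $Z$, then $k_{B,i}=\mathbf e_i-p_Z$, where $p_Z$ minimizes $\sum_jm_jp_j^2$ among vectors supported on $Z\setminus B$ with sum $1$. At most one weight in $Z$ vanishes, because $M\succ0$. The minimizer is the unit mass at that index if it lies in $Z\setminus B$, and is proportional to $1/m_j$ otherwise. Thus $p_Z$ is a probability vector independent of $i$.

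The $\ell_1$ unit ball of the range of $H$ is the convex hull of two families: the vectors $\pm\mathbf e_i$ with $i$ in no circuit, and the vectors $(\mathbf e_i-\mathbf e_j)/2$ with $i,j$ in one circuit. Put $\tilde\alpha_i=\alpha_i$ for $i\in B$ and $\tilde\alpha_i=a$ otherwise. On the first family, $J_B\mathbf e_i=\tilde\alpha_i\mathbf e_i$. On the second,
$$J_B(\mathbf e_i-\mathbf e_j)=\tilde\alpha_i\mathbf e_i-\tilde\alpha_j\mathbf e_j-(\tilde\alpha_i-\tilde\alpha_j)p_Z .$$
This has $\ell_1$ norm at most $\tilde\alpha_i+\tilde\alpha_j+|\tilde\alpha_i-\tilde\alpha_j|\le2q$. Proposition 1 applies with $\bar k\le2$, which also gives (4). ∎

For the regular simplex in Section IV-A, the Euclidean norm is proportional to $\|y\|$. Let $S$ index the facets with factor $0.9$, and take $B=[N]\setminus\{l\}$ with $l\notin S$. Then $J_B=0.5I+0.4P$, where $P$ maps $\mathbf 1_S-\mathbf 1_{S^c}$ to $\mathbf 1_S-(N/2)\mathbf e_l$. Hence $\|P\|\ge\sqrt N/2$ and $d_*\ge\|J_B\|\ge0.2\sqrt N-0.5$.

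**Proof of Theorem 1(2).** *Reduction.* Choose distinct intersecting circuits $Z_1,Z_2$ whose union $S$ is as small as possible. Let
$$D=\Big\{c\in\mathbb R^S:\sum_{i\in S} c_ib_i=0\Big\}.$$
We claim that $\dim D=2$. Otherwise, for $l\in Z_2\setminus Z_1$, the set $S\setminus\{l\}$ would contain a circuit $Z_3\ne Z_1$. It would meet $Z_1$, since it cannot be a proper subset of $Z_2$. This contradicts minimality.

Each $i\in S$ defines a nonzero functional $c\mapsto c_i$ on the plane $D$. Group the indices into classes of proportional functionals. The circuits in $S$ are the complements of these classes. Since $Z_1\cap Z_2\ne\varnothing$, there are at least three classes.

If there are at least four, let $R$ contain one index from each of four classes. If there are exactly three, any two together form a circuit and so contain at least three indices. Two of the classes therefore have at least two elements. In this case let $R$ contain two indices from each of them and one from the third.

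Add rows to $S$ until it spans $\mathbb R^n$, without creating a new dependency. Let $Y$ consist of these rows and $S\setminus R$, and put $X=\ker H_Y$. The map $H_R$ identifies $X$ with
$$\Big\{y\in\mathbb R^R:\sum_{i\in R}c_iy_i=0\ \text{for all }c\in D\Big\}.\tag{11}$$
If the coordinates indexed by $R'\subset R$ form a coordinate system on (11), then $Y\cup R'$ is a basis.

*At least four classes.* Here $X$ is a plane on which the four rows of $R$ are pairwise nonparallel. For the bases $Y\cup\{i,l\}$ and $Y\cup\{j,m\}$, the quantity (5) is the cross-ratio (6) computed in $X$. Relabeling generates its six values through $\lambda\mapsto1/\lambda$ and $\lambda\mapsto1-\lambda$, and one of them is at least $2$. Choose $\alpha_i=\alpha_j$ with $\varrho(\mu,\alpha_i)=\lambda^{-1/2}$, and apply Propositions 3 and 4.

*Three classes.* Rescale the rows so that the functionals agree within each class and the three class functionals sum to zero. After relabeling, (11) becomes
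$$y_1+y_2=y_3=y_4+y_5 .$$
Use the bases
$$B_0=Y\cup\{1,3,4\},\qquad B_1=Y\cup\{2,4,5\},\qquad B_2=Y\cup\{1,2,5\}.$$
Set $\alpha_1=\alpha_4=\sigma\in[0.9,0.95]$ and $\alpha_3=\alpha_5=\tau$. Give all remaining rows the factor $1/2$.

The subspace $X$ is invariant, and $\Phi=I/8$ on the quotient. In the limit $\tau=0$, the three steps send a vector with $(y_1,y_4)=(u,v)$ successively to
$$
\begin{aligned}
(y_1,y_2,y_4)&=(\sigma u,\ -\sigma u,\ \sigma v),\\
(y_1,y_2,y_4)&=(\sigma u/2+\sigma^2v,\ -\sigma u/2,\ \sigma^2v),\\
(y_1,y_4)&=\big(\sigma^2u/2+\sigma^3v,\ (\sigma^2/2-\sigma/4)u+\sigma^3v\big).
\end{aligned}
$$
The eigenvalues on $X$ are therefore $0$ and the roots of
$$\chi(\nu)=\nu^2-(\sigma^3+\sigma^2/2)\nu+\sigma^4/4 .$$
Throughout the range of $\sigma$, we have $\chi(0)>0>\chi(1/2)$. Also $\chi(1)>0.03$ at $\sigma=0.9$ and $\chi(1)<-0.1$ at $\sigma=0.95$.

Fix a small $\tau>0$. By continuity, exactly one eigenvalue on $X$ lies outside the disc of radius $1/2$. It is real and simple, and it crosses $1$ as $\sigma$ increases. Choose $\sigma$ at a crossing.

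It remains to realize the orbit. Let $\zeta=e^{2\pi\mathrm i/3}$ and seek $x_t^{\rm o}\in X$ with $y_{i,t}=\operatorname{Re}(\eta_i\zeta^t)$ for $i\in R$. Then
$$w_{i,t}=\operatorname{Re}\big(\eta_i(\zeta-\alpha_i)\zeta^t\big).$$
For each $i\in R$, choose a phase $t_i$ with $i\notin B_{t_i}$. If $\eta_i(\zeta-\alpha_i)\zeta^{t_i}$ is nonzero and purely imaginary, the three values $w_{i,t}$ are distinct and the middle one occurs at $t_i$. The same holds for every nonzero $\eta_i$ on any sufficiently nearby real line through the origin of $\mathbb C$.

Choose five distinct such lines, one for each $i$. Pick $\eta_3\ne0$ on its line, and decompose $\eta_3=\eta_1+\eta_2=\eta_4+\eta_5$ along the others. All terms are nonzero, and they define an orbit in $X$.

For $i\in\{1,2,4,5\}$, take $I_i=[\min_tw_{i,t},\max_tw_{i,t}]$. For $i=3$, take the same interval and extend the end opposite to $w_{3,0}$. Rows in $Y$ have $w_{i,t}=0$ and receive $I_i=[0,1]$. All other rows receive large intervals. Propositions 2 and 4 complete the proof. ∎

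## Appendix C. Weights on a Simplex

**Proof of Theorem 1(3).** Put the origin at the centroid, and scale the rows so that $\xi=Hx+\mathbf 1/N$ gives barycentric coordinates. Identify $\mathbb R^n$ with $\{y:\sum_iy_i=0\}$, carrying the inner product defined by $M$.

*Step 1: a geometric witness.* We claim that, for some labeling and some $B\in\{\{1\},\{1,2\}\}$, the vector $p=\Pi_B(\mathbf e_1-\mathbf e_2)$ has $p_3>0$. Suppose not.

For $B=\{1,2\}$ we have $p_1=1$, $p_2=-1$, and $p_l\le0$ for $l\ge3$. The entries sum to zero, so $p=\mathbf e_1-\mathbf e_2$. As the labeling is arbitrary,
$$\langle\mathbf e_i-\mathbf e_j,\mathbf e_l-\mathbf e_m\rangle=0\quad\text{for distinct }i,j,l,m.\tag{12}$$
Consequently $m_i=\langle\mathbf e_i-\mathbf e_j,\mathbf e_i-\mathbf e_l\rangle$ does not depend on the distinct indices $j,l\ne i$. The squared length of $\mathbf e_i-\mathbf e_j$ is $m_i+m_j$. Checking on the basis $\mathbf e_i-\mathbf e_N$ shows that the inner product is $\sum_im_iy_iy_i'$.

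For $B=\{1\}$, the vector $p=k_{B,1}$ does not depend on which index is labeled $2$. Thus $p_l\le0$ for all $l\ge2$, and these entries sum to $-1$. Orthogonality to $\ker H_B$ says that $m_lp_l$ is the same for all $l\ge2$.

If $m_2<0$, then $m_l>0$ for $l\ge3$, and $m_2p_2\ge0\ge m_3p_3$. This forces $p_l=0$ for every $l\ge2$, which is impossible. By relabeling, all $m_i$ are nonnegative. Hence $M$ is separable, a contradiction that proves the claim.

This calculation also gives the geometric description in Section IV-A. Condition (12) says that disjoint edges are perpendicular, and $m_i\ge0$ says that the face angles at vertex $i$ are nonobtuse.

*Step 2: a critical product.* Fix the labeling and $B$ from Step 1, and put $\beta=p_1+p_3>1$. For a large integer $k$ and $\sigma\in(0,1)$, set
$$\alpha_1=\alpha_2=\sigma^{1/k^3},\qquad \alpha_3=e^{-1/k^2},\qquad \alpha_l=1/2\quad(l\ge4).$$
Use the active set $B$ for $k$ steps, then $[N]\setminus\{2\}$ for $k$ steps, and then $[N]\setminus\{1\}$ for $k^3$ steps.

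A power of (7) is obtained by raising $a$ and each $\alpha_i$ to that power. As $k\to\infty$, the three blocks therefore converge to
$$\Pi_B,\qquad y\mapsto y_1(\mathbf e_1-\mathbf e_2)+y_3(\mathbf e_3-\mathbf e_2),\qquad y\mapsto\sigma y_2(\mathbf e_2-\mathbf e_1).$$
Their composition is
$$y\mapsto\sigma\big[(\Pi_By)_1+(\Pi_By)_3\big](\mathbf e_1-\mathbf e_2),$$
which has rank one and nonzero eigenvalue $\sigma\beta$.

Convergence is uniform for $\sigma$ in a compact subinterval of $(0,1)$ containing $1/\beta$ in its interior. For large $k$, one simple real eigenvalue of $\Phi$ thus crosses $1$ on this interval while all others remain near zero. Choose $\sigma$ at a crossing.

*Step 3: realization.* Let $A=\operatorname{diag}(\alpha_i)$, and let $\rho_t$ be the uniform probability vector on $[N]\setminus B_t$. The periodic recursion
$$\xi_{t+1}=A\xi_t+(1-\mathbf 1^\top A\xi_t)\rho_t$$
preserves the probability simplex, so Brouwer's theorem gives a periodic solution. Since $\mathbf 1^\top A\xi_t<1$, the difference $\xi_{i,t+1}-\alpha_i\xi_{i,t}$ is zero for $i\in B_t$ and positive otherwise. Proposition 2 applies with $I_i=[-(1-\alpha_i)/N,\,2]$, and Proposition 4 gives linear regret.

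The resulting safe set is the given simplex, and the upper constraints are never active. The $N$ lower oracle constraints cannot all be active, because $\mathbf 1^\top A\xi<1$. Every proper subset of the rows is independent, which proves the last assertion. ∎

## Appendix D. Admissible Spread

**Lemma 1.** Let $p\ge1$. Suppose $P=\sum_{i\in S}k_{B,i}b_i^\top$ satisfies $\|P\|_M\le p$ for every independent $B$ and every $S\subseteq B$. If $\varrho p<1$, then $\|J_B\|_M<1$ for all branches with factors in $[\underline\alpha,\bar\alpha]$.

*Proof.* The matrix $J_B$ equals $aI$ on $\ker H_B$ and preserves its $M$-orthogonal complement. On that complement it is a convex combination of the maps $\underline\alpha I+(\bar\alpha-\underline\alpha)P$. It suffices to bound each of these.

For $v\ne0$, put $u=Pv$ and $w=v-u$. As $P$ is idempotent, $\|u\|_M\le p\|u+sw\|_M$ for every real $s$. Hence
$$\langle u,w\rangle_M^2\le(1-p^{-2})\|u\|_M^2\|w\|_M^2 .$$
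Now
$$\|v\|_M^2-\|\bar\alpha u+\underline\alpha w\|_M^2=(1-\bar\alpha^2)\|u\|_M^2+(1-\underline\alpha^2)\|w\|_M^2+2(1-\underline\alpha\bar\alpha)\langle u,w\rangle_M .$$
The right side is positive, because $(1-\bar\alpha^2)(1-\underline\alpha^2)=(1-\underline\alpha\bar\alpha)^2(1-\varrho^2)$ and $\varrho<1/p$. ∎

**Proof of Theorem 2.** *Part 1.* Let $\kappa_{ij}=\max|b_j^\top k_{B,i}|$ over bases $B\ni i$, so that $\lambda_*=\max_{i,j}\kappa_{ij}\kappa_{ji}$. Equivalently, $\kappa_{ij}$ is the largest ratio $|y_j/y_i|$ over vectors of minimal support in the range of $H$ with $y_i\ne0$. These are the circuit ratios of that subspace.

We use two facts from [10, Sec. 2]. The relation $\kappa_{ij}>0$ is an equivalence relation, and $\kappa_{ij}\le\kappa_{io}\kappa_{oj}$ whenever $i,j,o$ lie in one class.

Choose an index $o$ in each class, and divide each row $b_i$ of that class by $\kappa_{oi}$. The new ratios satisfy
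$$\kappa_{ij}\kappa_{oi}/\kappa_{oj}\le\kappa_{io}\kappa_{oi}\le\lambda_* .$$
Take $M=H^\top H$ for the rescaled rows. Given $S\subseteq B$, extend $B$ to a basis $\hat B$. The least-norm property of $K_B$ and a Frobenius norm bound give
$$\|Pv\|_M\le\Big\|\sum_{i\in S}(b_i^\top v)Hk_{\hat B,i}\Big\|\le N\lambda_*\|v\|_M .$$
Apply Lemma 1 and Proposition 1.

*Part 2.* Choose a cross-ratio with $|\lambda|=\lambda_*$, which exceeds $4$ because $\varrho<1$. Choose $\mu$ so that $\gamma(\mu)$ is the geometric mean of the two endpoint rates. As $\alpha$ ranges over the interval, $\varrho(\mu,\alpha)$ fills $[-h,h]$, where $\varrho=2h/(1+h^2)$. Thus $h>\varrho/2\ge\lambda_*^{-1/2}$. For either sign of $\lambda$, we can choose $\alpha_i,\alpha_j$ in the interval with $\lambda\varrho(\mu,\alpha_i)\varrho(\mu,\alpha_j)=1$. Apply Propositions 3 and 4.

*Part 3.* For $M=I$, each $P$ in Lemma 1 is either an orthogonal projector or has norm $1/\sin\vartheta$, where $\vartheta$ is the angle between two of the lines. The lemma with $p=1/\sin\varphi$ proves contraction, and also gives $d_*<1$.

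By symmetry, the configuration contains lines at relative angles $0,\varphi,\pi/2,\pi/2+\varphi$. Label them $i,l,m,j$ in this order. Then (6) gives $\lambda=1/\sin^2\varphi$. If $\varrho\ge\sin\varphi$, take $\mu=\underline\alpha$ and choose $\alpha_i=\alpha_j$ with $\varrho(\mu,\alpha_i)=\sin\varphi$. Propositions 3 and 4 give linear regret. For these factors $d_*\ge1$, since $J_{B'}J_B$ has eigenvalue $1$. ∎

In part 3, every cross-ratio is the trace of a product of two rank-one projectors of norm at most $1/\sin\varphi$. Hence $\lambda_*=1/\sin^2\varphi$. Any four lines have a labeling with cross-ratio at least $2$, and the cross-ratio determines four ordered lines up to a linear map. They can therefore be brought to the angles above with $\varphi\le\pi/4$.

**Proof of Corollary 1.** Here $\varphi=\pi/4$, and $\varrho<1/\sqrt2$ is equivalent to the stated inequality. Contraction follows from Theorem 2(3). For the converse, we realize the critical orbit on the octagon itself.

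Write $\mathcal C=\{x:|b_i^\top x|\le1\}$ with rows $(\pm\sin\vartheta,\cos\vartheta)$, where $\vartheta\in\{\pi/8,3\pi/8\}$. Give the rows with $\vartheta=\pi/8$ the rate $\gamma_1$ and the others the rate $\gamma_2$. Choose these within the allowed range so that $\gamma_1/\gamma_2=3+2\sqrt2$.

Take $x_t^{\rm o}=((-1)^{t+1}v,\,h)$. The two rows with positive first entry reach their upper endpoints at even steps, and their mirror images do so at odd steps, provided
$$v\sin\tfrac\pi8=\gamma_1\big(1-h\cos\tfrac\pi8\big),\qquad v\cos\tfrac\pi8=\gamma_2\big(1-h\sin\tfrac\pi8\big).$$
Eliminating $v$ gives
$$\frac{\gamma_1}{\gamma_2}=\tan\tfrac\pi8\cdot\frac{1-h\sin(\pi/8)}{1-h\cos(\pi/8)} .$$
On $0<h<1/\cos(\pi/8)$, the right side increases from $\tan(\pi/8)$ to infinity. There is therefore a solution with $v>0$, as there is for every larger ratio.

At the other step, a row has $w=(1-\alpha)(2h\cos\vartheta-1)$, which lies strictly between $-(1-\alpha)$ and $1-\alpha$. Proposition 2 thus applies with offsets $\pm1$. The two bases have cross-ratio $\lambda=2$, with $i,j$ the rows of rate $\gamma_2$. The orbit is critical by Proposition 3, and Proposition 4 gives linear regret. Any larger ratio, such as $\gamma(0.5)/\gamma(0.9)=19/3$, makes it unstable. ∎
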